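# Trading Neurons for Fan-Out: Optimal Encodings of Finite-State Automata in Second-Order Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omlin and Giles proved that a deterministic finite-state automaton (DFA) with $n$ states and $m$ input symbols has a stable encoding in a second-order sigmoidal network with $n+1$ neurons, weights in $\{-H,0,+H\}$, and fan-out $3m$. They asked whether fewer neurons suffice when the fan-out is limited, and whether there is a lower bound. We answer both questions, keeping their architecture, their weight alphabet, and their rate of one network step per symbol. Let $B=n(m+\log n)$. With fan-out $dm$, where $d\ge3$, the number of neurons that is necessary and sufficient in the worst case has order

$$\min\left\{n,\ \sqrt B+\frac{B}{d\log(2+B/d^2)}\right\}.$$

The lower bound holds for all $n$, $m$, and $d$. We match it for every alphabet when $d\le n^{1/2-\varepsilon}$, and for every $d$ when $m$ is fixed or $m\ge\log^2n$. In the remaining window, the bounds differ by at most a factor $O(\log n)$. In particular, $\Theta(\sqrt{mn})$ neurons are optimal without a fan-out limit for $\log^2n\le m\le n$. With the original budget of $O(mn)$ weights, $O(n^{1/2+\varepsilon})$ neurons suffice if $m=O(\log n)$, whereas $\Omega(n)$ are necessary if $m/\log n\to\infty$.

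Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation–*automata; relations among models*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Expanders, fan-out, lower bounds, recurrent neural networks, sparse codes, stability

## 1. *Introduction*

1.1. MOTIVATION. A recurrent network that is programmed to act as an automaton has to store a transition table in its weights. The table can be spread over many neurons with few connections each, or over few neurons with many connections each. Both resources are costly in hardware, so a designer needs to know the rate at which one can be exchanged for the other. That rate is most useful when the other conditions stay fixed: a small set of weight values, continuous neurons, one update per input symbol, and correct classification of strings of every length.

1.2. BACKGROUND. Omlin and Giles [1996, Theorem 5.7.2 and Corollary 5.7.3] met all of these conditions with $n+1$ neurons, at most $3mn$ nonzero weights, and fan-out $3m$. In Section 5.12 of their paper, they asked for a lower bound on the number of sigmoidal neurons with limited fan-out, and for a tighter upper bound. The later real-time construction of Mali et al. [2023] also uses $n+1$ neurons. Smaller networks are known in other models, which we review in Section 3. Those results concern either constant or unlimited connectivity, and the smallest networks spend several layers or time steps on each symbol.

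We determine the trade-off between neurons, fan-out, and alphabet size in the model of Omlin and Giles, apart from logarithmic factors in one window of parameters (Theorem 5.8.1). The result is simplest for $3\le d\le n^{1/2-\varepsilon}$. There, the optimal number of neurons at fan-out $dm$ has order

$$\min\left\{n,\ \frac nd\left(1+\frac m{\log n}\right)\right\}$$

for every $m\ge2$. The original construction is the endpoint $d=3$ of this curve.

The dependence on $m$ may be unexpected. A second-order network has a separate weight matrix for each symbol, and the transitions on one symbol carry only $n\log n$ bits. Nevertheless, we show that once there are at most $n/4$ neurons, the matrices need an average capacity of $\Omega(mn)$ bits each. The reason is that a single neuron must classify the string as soon as its last symbol arrives. The preceding step must therefore prepare the answers for all $m$ symbols that could come next.

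## 2. *Finite State Automata*

A DFA $M=\langle\Sigma,Q,q_0,F,\delta\rangle$ has an alphabet $\Sigma$ of $m\ge2$ symbols, a set $Q$ of $n\ge2$ states, a start state $q_0$, accepting states $F\subseteq Q$, and a total transition function $\delta:Q\times\Sigma\to Q$. It accepts the strings that lead from $q_0$ into $F$. We allow unreachable states, so a smaller DFA can be padded to exactly $n$ states.

The *in-degree* of $q$ is the number of pairs $(p,a)$ with $\delta(p,a)=q$. We call $M$ *balanced* if every in-degree is at most $2m$.

We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm. Implied constants are absolute unless stated otherwise.

## 3. *First-Order Networks*

Most earlier size bounds concern first-order networks of hard-limiting neurons. Minsky [1967] used $O(mn)$ neurons. For binary alphabets, Alon et al. [1991] proved the bounds $O(n^{3/4})$ and $\Omega((n\log n)^{1/3})$. Under constraints on the local structure of the network, they obtained upper and lower bounds that are both linear in $n$.

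Indyk [1995] and Horne and Hush [1996] reached $O(\sqrt n)$ neurons by evaluating each transition in several stages. Horne and Hush also obtained $O(\sqrt{n\log n})$ neurons with weights $\pm1$. For $m$ symbols, the latter bound becomes $O(\sqrt{mn\log n})$ [Omlin and Giles 1996, Table I]. Svete and Cotterell [2023] discuss the dependence of these constructions on the alphabet. Thus, the order $\sqrt{n\log n}$, which we obtain for a fixed alphabet and unlimited fan-out, is already familiar from a different model.

A related line of work stores associations between sparse patterns [Willshaw et al. 1969]. Adler and Shavit [2024] compute any permutation of $n$ sparsely coded features with a constant number of ReLU layers of width $O(\sqrt n\log n)$. They prove a lower bound of $\Omega(\sqrt{n\log n})$ when each parameter has a constant number of bits.

We take the use of sparse random codes from this second line of work. From the first, we take lower bounds by counting and the addressing of a state by a row and a column. Other borrowed ideas are credited where they are used.

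## 4. *Second-Order Networks*

4.1. NETWORK CONSTRUCTION. We use the architecture and the weight values of Omlin and Giles [1996].

*Definition* 4.1.1. A *programmed network* has $N\ge2$ state neurons $S_0,\dots,S_{N-1}$, an initial state in $\{0,1\}^N$, a weight strength $H>0$, biases $-H/2$, and second-order weights $W_{ija}=H\sigma_{ija}$ with *signs* $\sigma_{ija}\in\{-1,0,1\}$. On reading the symbol $a$, it performs the update

$$S_i^{t+1}=h\Big(\sum_j\sigma_{ija}S_j^t,\ H\Big),\qquad h(x,H)=\frac1{1+\exp(H(1-2x)/2)}.\tag{1}$$

The *fan-out* of $S_j$ is the number of pairs $(i,a)$ with $\sigma_{ija}\ne0$.

The value of the response neuron $S_0$ at the end of a string is the network's *response* to that string.

*Definition* 4.1.2. A programmed network *implements* $M$ if its response is at least $1/2+2^{-N}$ on every accepted string and at most $1/2$ on every rejected string.

The margin $2^{-N}$ is needed only for the lower bound, where it limits what can be stored in the digits of the real number $H$. By Lemma 5.2.1 below, a network that classifies correctly at the threshold $1/2$ has this margin automatically if $H\ge4\ln(4N)$.

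*Definition* 4.1.3. For $d\ge3$, let $\nu(n,m,d)$ be the least $N$ such that every DFA with $n$ states and $m$ symbols is implemented by a programmed network with at most $N$ neurons, each of fan-out at most $dm$.

The construction of Omlin and Giles gives

$$\nu(n,m,d)\le n+1.\tag{2}$$

4.2. INTERNAL STATE REPRESENTATION. The *skeleton* of a programmed network is the Boolean network with the same initial state and the update

$$x_i^{t+1}=1\quad\Longleftrightarrow\quad\sum_j\sigma_{ija}x_j^t\ge1.\tag{3}$$

A neuron is *active* if its skeleton value is 1. We call a network *stable* if $|S_i^t-x_i^t|\le1/(4N)$ for all $i$, all $t$, and all input strings. Our constructions are stable. Our lower bound assumes neither stability nor any particular representation of the DFA states.

A *constant neuron* is initially active, and its only input, on every symbol, is a self-connection with sign $+1$. It remains active forever. Connections with sign $-1$ from $r$ distinct constant neurons raise the threshold in (3) from $1$ to $r+1$. Constant neurons and their connections are included in all of our counts.

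## 5. *Analysis*

5.1. OVERVIEW. Section 5.2 shows that it suffices to construct a correct skeleton, and that the value of $H$ carries little information. In Section 5.3, we make any DFA balanced at the price of doubling its size.

Section 5.4 assigns to each state a small set of neurons, called its code. Balance allows us to choose the codes so that, on a given symbol, each neuron has to be activated by only a small set of states. An expansion property then lets one neuron recognize any such set. Section 5.5 adds neurons that forecast the response to the next symbol, which completes the general construction. Section 5.6 gives a second construction, which removes a logarithmic loss for fixed alphabets.

Section 5.7 proves the lower bound, and Section 5.8 combines the results.

5.2. PROPERTIES OF THE SIGMOIDAL DYNAMICS. The first lemma is a standard saturation argument; compare Omlin and Giles [1996], Šíma [1997], and Carrasco et al. [2000].

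LEMMA 5.2.1. *If $H\ge4\ln(4N)$, then $|S_i^t-x_i^t|\le e^{-H/4}\le1/(4N)$ for all $i$, $t$, and input strings. If, in addition, the skeleton classifies every string as $M$ does, then the network implements $M$.*

PROOF. The error is zero at $t=0$. If the bound holds at time $t$, then the sums in (1) and (3) differ by at most $1/4$. The sum in (3) is an integer. Hence the sum in (1) is at least $3/4$ if $x_i^{t+1}=1$, and at most $1/4$ otherwise. In either case, the new error is at most $1/(1+e^{H/4})\le e^{-H/4}$. The last assertion follows from $1-1/(4N)\ge1/2+2^{-N}$. □

LEMMA 5.2.2. *For $N\ge2$ and $T\ge1$, the positive reals can be partitioned into $2^{O(N+T\log N)}$ intervals with the following property. If two networks with $N$ neurons have the same signs and initial state, and their weight strengths lie in the same interval, then their responses to any string of length at most $T$ differ by less than $2^{-N}$.*

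PROOF. One interval is $[8N,\infty)$. Since $8N\ge4\ln(4N)$, both responses then lie within $e^{-2N}$ of the same Boolean value, on the same side of it.

For $H,H'<8N$, let $\Delta_t$ be the largest difference between corresponding neurons at time $t$. The logistic function has slope at most $1/4$, so

$$\Delta_{t+1}\le\tfrac14\left(8N^2\Delta_t+(N+\tfrac12)|H-H'|\right)\le2N^2\Delta_t+N|H-H'|.$$

Since $\Delta_0=0$, induction gives $\Delta_t\le(3N^2)^t|H-H'|$. It suffices to divide $(0,8N)$ into half-open intervals of length $2^{-N}(3N^2)^{-T}$. □

5.3. SIMPLIFYING THE AUTOMATON. A state with many predecessors would overload the neurons of its code, so we split it into copies. The copies bring new outgoing transitions, and the numbers of copies must therefore be chosen jointly. Choosing them from a linear system is reminiscent of state splitting in constrained coding [Adler et al. 1983].

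LEMMA 5.3.1. *Every DFA with $n$ states accepts the same language as a balanced DFA with $2n$ states.*

PROOF. Let $P(p,q)=|\{a:\delta(p,a)=q\}|/m$. This matrix is stochastic. Define the row vector

$$y=\sum_{j\ge0}2^{-j}\,\mathbf1P^j.$$

Then $y(q)\ge1$, $\sum_qy(q)=2n$, and $y=\mathbf1+yP/2$.

Replace each state $q$ by $\lfloor y(q)\rfloor$ copies, which are accepting if $q$ is, and start in any copy of $q_0$. On the symbol $a$, a copy of $p$ may move to any copy of $\delta(p,a)$ without changing the language. The number of transitions that must enter copies of $q$ is

$$\sum_p\lfloor y(p)\rfloor\,mP(p,q)\le m\,(yP)(q)=2m(y(q)-1)<2m\lfloor y(q)\rfloor.$$

They can thus be distributed with at most $2m$ entering each copy. Finally, pad to $2n$ states with unreachable states that have only self-loops. □

5.4. SPARSE STATE CODES. In this section and the next, $M$ is a balanced DFA with $n$ states. Let $\ell$ and $K\le n$ be positive integers, and put

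$$s=\frac nK,\qquad\kappa=1+\frac{\log s}{\ell}.$$

We assume that

$$K^2\ge C_0\,2^\ell\,n\,(m+\kappa^2),\tag{4}$$

where $C_0$ is a sufficiently large absolute constant. Define

$$k=4\lceil2\kappa\rceil+4,\qquad L=\lceil K/k\rceil,\qquad\tau=2^{-12-\ell/2}L.$$

Then $k\le16\kappa\le K$ and $kL\le2K$. Condition (4) also gives $m\le n$ and $K\ge6\sqrt n$.

Take disjoint *pools* of neurons $V_1,\dots,V_k$ of size $L$ and $V_{k+1},V_{k+2}$ of size $K$. Together, they contain at most $4K$ *code neurons*. The *code* of a state $q$ consists of one neuron $c_i(q)$ from each pool $V_i$. We write

$$\Gamma(q)=\{c_1(q),\dots,c_k(q)\},\qquad\Gamma(X)=\bigcup_{q\in X}\Gamma(q).$$

For a symbol $a$ and a code neuron $v$, let $X_{a,v}$ be the set of states $p$ such that $v$ belongs to the code of $\delta(p,a)$.

LEMMA 5.4.1. *The codes can be chosen so that:*

(1) *Each neuron of $V_i$ belongs to at most $9n/|V_i|$ codes.*

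(2) *The states are partitioned into at most $73s$ rows. The row of $q$ is determined by $c_{k+1}(q)$, and $c_{k+2}$ is injective on each row.*

(3) *$|X_{a,v}|\le\tau$ for all $a$ and $v$.*

(4) *$|\Gamma(X)|\ge\frac34k|X|$ for every set $X$ of at most $2\tau$ states.*

PROOF. Put $D=4\sqrt{mn/L}$. A state is *heavy for $a$* if more than $D$ transitions on $a$ enter it. Two states *conflict* if they are heavy for a common symbol. By balance, a state is heavy for at most $2m/D$ symbols. Each symbol has at most $n/D$ heavy states. Hence a state conflicts with at most $2mn/D^2=L/8$ others.

Divide $V_{k+1}$ into blocks of size $\lfloor K^2/(36n)\rfloor\ge K^2/(72n)$, the last block possibly being smaller. There are at most $72s+1\le73s$ blocks. The row of $q$ will be the block containing $c_{k+1}(q)$.

We process the pools in order and, within each pool, the states in a fixed order. We choose $c_i(q)$ uniformly from $V_i$ after excluding:

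* neurons that have already been chosen at least $8n/|V_i|$ times;
* neurons already chosen for a state that conflicts with $q$;
* if $i=k+2$, neurons already chosen for a state in the row of $q$.

The first rule ensures property (1), because $|V_i|\le n$. The third ensures property (2). By property (1), a row contains at most $(K^2/(36n))(9n/K)=K/4$ states. The three rules therefore exclude at most $1/8$, $1/8$, and $1/4$ of the pool, respectively. Consequently, *conditional on all earlier choices, any given neuron is chosen with probability at most $2/L$.*

*Property* (3). Fix $a$ and $v\in V_i$, and let $z_q$ be the number of transitions on $a$ that enter $q$. Then $|X_{a,v}|$ is the sum of $z_q$ over the states with $c_i(q)=v$. At most one of these states is heavy for $a$, and it contributes at most $2m$. Let $Y$ be the contribution of the others. Since $e^u-1\le2u$ on $[0,1]$, successive conditioning gives

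$$\mathbb E\,e^{Y/D}\le\prod_{q:\,z_q\le D}\left(1+\frac{4z_q}{LD}\right)\le e^{4n/(LD)}.$$

By Markov's inequality, $Y$ exceeds $4n/L+D\ln(16n^2)$ with probability at most $1/(16n^2)$. There are at most $4mK\le4n^2$ pairs $(a,v)$. With probability at least $3/4$, all of them therefore satisfy

$$\frac{|X_{a,v}|}L\le\frac{2m}L+\frac{4n}{L^2}+\frac{D\ln(16n^2)}L.\tag{5}$$

We estimate these terms using condition (4) and the inequalities $L\ge K/(16\kappa)$, $\kappa\le1+\log s\le2s$, and $K\ge\sqrt n$:

$$\frac{2m}L\le32\,\frac\kappa s\,\frac{mn}{K^2}\le\frac{64}{C_02^\ell},\qquad\frac{4n}{L^2}\le\frac{1024\kappa^2n}{K^2}\le\frac{1024}{C_02^\ell},$$

$$\frac{D\ln(16n^2)}L\le256\,\frac{\sqrt{mn}}K\,\frac{\kappa^{3/2}\ln(16n^2)}{\sqrt K}\le\frac{256}{\sqrt{C_02^\ell}}\cdot\frac{(1+\log n)^{3/2}\ln(16n^2)}{n^{1/4}}.$$

The last factor is bounded independently of $n$. For large enough $C_0$, the right side of (5) is thus at most $2^{-12-\ell/2}$, as required.

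*Property* (4). Fix a set $X$ of $x$ states, where $1\le x\le2\tau$. Among the $kx$ choices that define $\Gamma(X)$, call a choice a *repeat* if its neuron was chosen earlier for another member of $X$. Each choice is a repeat with conditional probability at most $2x/L$. If $X$ violates the property, some $kx/4$ of these choices are all repeats. This has probability at most

$$2^{kx}(2x/L)^{kx/4}=(32x/L)^{kx/4}.$$

Put $j=k/4-1=\lceil2\kappa\rceil\ge2$. There are at most $(en/x)^x$ sets of size $x$. Hence some set of this size fails with probability at most $\rho_x^{\,x}$, where

$$\rho_x=\frac{32en}L\left(\frac{32x}L\right)^j.$$

We have $n/L\le4(j+1)s$ and $32x/L\le2^{-6-\ell/2}$. Also, $2^{\ell j/2}\ge2^{\ell\kappa}=2^\ell s\ge2s$. It follows that

$$\rho_x\le64e(j+1)64^{-j}<1/4.$$

Summing over $x$, property (4) fails with probability at most $1/3$. Since $1/4+1/3<1$, some outcome has all four properties. □

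Fix such codes. The next lemma adapts the majority scheme for set membership in the bit-probe model [Buhrman et al. 2002]. The use of expansion and Hall's theorem for such schemes is due to Alon and Feige [2009] and Garg and Radhakrishnan [2015; 2017]. We include a proof because we need the containment $U\subseteq\Gamma(X)$ to control the fan-out.

LEMMA 5.4.2. *For every set $X$ of at most $\tau$ states, there is a set $U\subseteq\Gamma(X)$ such that, for every state $q$,*

$$q\in X\quad\Longleftrightarrow\quad|\Gamma(q)\cap U|\ge k/2+1.$$

PROOF. If $X$ is empty, take $U$ empty. Otherwise, start with $Y=X$ and repeatedly add to $Y$ a state $q\notin Y$ with $|\Gamma(q)\cap\Gamma(Y)|>k/2$. If $|Y|$ reached $2|X|$, we would have

$$|\Gamma(Y)|<k|X|+\tfrac k2|X|=\tfrac34k|Y|,$$

contrary to Lemma 5.4.1(4). Thus the process stops with $|Y|<2\tau$.

Every $Z\subseteq Y$ satisfies $|\Gamma(Z)|\ge(3k/4)|Z|$. By Hall's theorem, applied to $3k/4$ copies of each state, there are pairwise disjoint sets $U_q\subseteq\Gamma(q)$ of size $3k/4$ for $q\in Y$. Let $U=\bigcup_{q\in X}U_q$.

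If $q\in X$, then $|\Gamma(q)\cap U|\ge3k/4\ge k/2+1$. If $q\in Y\setminus X$, then $U$ avoids $U_q$, and the intersection has size at most $k/4$. If $q\notin Y$, it has size at most $k/2$, because the process has stopped. □

5.5. ANALYSIS FOR ARBITRARY ALPHABETS. Lemma 5.4.2 lets the code advance in one step. It does not provide the response, since the states that move into $F$ on a given symbol may form a large set. We therefore compute the possible responses one step early. We handle $\ell$ symbols at a time and provide a neuron for each of the $2^\ell$ patterns, in the manner of Lupanov [1956].

THEOREM 5.5.1. *Under condition (4), the balanced DFA $M$ is implemented by a stable programmed network with at most $7K$ neurons. On each symbol, each neuron has*

$$O\big(s\,(m/\ell+\kappa^2)\big)$$

*nonzero outgoing weights.*

PROOF. Divide $\Sigma$ into $g=\lceil m/\ell\rceil$ groups of at most $\ell$ symbols. The *forecast* of a state $q$ for a group $G$ is

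$$f_G(q)=\{b\in G:\delta(q,b)\in F\}.$$

The network consists of the code neurons, $K$ constant neurons, the response neuron, and a *forecast neuron* $(G,r,E)$ for each group $G$, row $r$, and subset $E\subseteq G$. By condition (4), there are at most $m\cdot73s\cdot2^\ell\le K$ forecast neurons. The total is at most $6K+1\le7K$.

A skeleton configuration *represents* $q$ if:

* the active code neurons are exactly those in the code of $q$;
* for each $G$, exactly one neuron $(G,r,E)$ is active, and it has $E=f_G(q)$;
* all constant neurons are active;
* the response neuron is active exactly when $q\in F$.

No condition is imposed on $r$. The initial configuration is any configuration that represents $q_0$. We now choose the signs for a symbol $a$ so that a configuration representing $p$ is followed by one representing $\delta(p,a)$. Apart from the self-connections of the constant neurons, all signs not mentioned are zero.

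*Code neurons.* For a code neuron $v$, apply Lemma 5.4.2 to $X_{a,v}$, which is permitted by Lemma 5.4.1(3). Connect the resulting set $U$ to $v$ with sign $+1$, and connect $k/2$ constant neurons to $v$ with sign $-1$. The input sum is $|\Gamma(p)\cap U|-k/2$. It is at least 1 exactly when $v$ belongs to the code of $\delta(p,a)$.

*Forecast neurons.* For $(G,r,E)$, let $X$ be the set of states $p'$ in row $r$ with $f_G(\delta(p',a))=E$. Connect the neurons of $c_{k+1}(X)\cup c_{k+2}(X)$ to it with sign $+1$, and one constant neuron with sign $-1$. The neuron becomes active exactly when

$$c_{k+1}(p)\in c_{k+1}(X)\quad\text{and}\quad c_{k+2}(p)\in c_{k+2}(X).$$

Both conditions hold if $p\in X$. Conversely, the first places $p$ in row $r$, and then the second forces $p\in X$ by Lemma 5.4.1(2). For each $G$, the only active forecast neuron is therefore $(G,\mathrm{row}(p),f_G(\delta(p,a)))$.

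*Response neuron.* Connect every $(G,r,E)$ with $a\in E$ to $S_0$ with sign $+1$. The input sum is 1 if $\delta(p,a)\in F$, and 0 otherwise.

By induction, the skeleton classifies all strings correctly. Lemma 5.2.1 then gives a stable implementation.

It remains to count the outgoing weights on a symbol $a$. Let $u\in V_1\cup\dots\cup V_k$. Since $U\subseteq\Gamma(X_{a,v})$, the neuron $u$ feeds $v$ only if there is a state $p$ with $u\in\Gamma(p)$ and with $v$ in the code of $\delta(p,a)$. By Lemma 5.4.1(1), this allows at most

$$(9n/L)(k+2)\le9sk(k+2)=O(s\kappa^2)$$

weights. A neuron of $V_{k+1}\cup V_{k+2}$ belongs to at most $9s$ codes, each of which accounts for $g$ forecast neurons. It therefore has at most $9sg\le9s(m/\ell+1)$ outgoing weights. A forecast neuron has at most one.

Finally, at most $(2k+1)K$ connections from constant neurons to other neurons are needed. Assign them to the $K$ constant neurons in cyclic order. Each receiving neuron gets distinct constant neurons, because $k/2\le K$, and each constant neuron has $O(k)$ outgoing weights. □

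5.6. ANALYSIS FOR FIXED ALPHABETS. The term $\kappa^2$ arises because each of about $k$ neurons in the new code reads about $k$ neurons of the old one. For a fixed alphabet, we can avoid this cost by giving a state several names, one for each row that contains a predecessor of that state.

THEOREM 5.6.1. *Let $\beta\ge\ell\ge1$ be integers, and put $R=2^\beta$ and $g=\lceil\beta/\ell\rceil$. Suppose that*

$$R\le n\le R^2g\,2^\ell.$$

*Then every DFA with $n$ states and $m$ symbols is implemented by a stable programmed network with $O(Rg2^\ell)$ neurons. On each symbol, each neuron has $O(Rg)$ nonzero outgoing weights. The implied constants depend only on $m$.*

PROOF. Let the DFA also record the parity of the number of symbols read. It then has two halves of $n$ states, and every transition leads from one half to the other. Independently for each half, assign the states uniformly at random to rows $0,\dots,R-1$ of prescribed sizes $\lfloor n/R\rfloor$ or $\lceil n/R\rceil$. Each row receives at most $2n/R$ states from each half.

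Put $J=22mg2^\ell$. Fix a half, its row assignment, and two rows $r,r'$. The states of that half in row $r$ have at most $2mn/R$ successors. Any $J$ of these successors all lie in row $r'$ with probability at most $(2/R)^J$. Thus at least $J$ of them lie in row $r'$ with probability at most

$$\left(\frac{4emn}{JR^2}\right)^J\le2^{-J}.$$

Since $J\ge22\beta$, we have $2R^22^{-J}<1$. Fix an assignment for which none of these $2R^2$ events occurs.

Let $A(r,r')$ be a list, without repetitions, of the states in row $r'$ that have a predecessor in row $r$. Include the start state $q_0$ in $A(0,\mathrm{row}(q_0))$ as well. Each list has at most $2J$ entries.

Cover the $\beta$ bit positions of a row number by $g$ sets of exactly $\ell$ positions, allowing overlap. The bits in the $i$th set form the $i$th *digit* of the row. The $g$ digits determine the row, and each value of a digit is shared by exactly $R/2^\ell$ rows.

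For each row $r$, create a *bank* with $2J$ index neurons $(r,j)$, with $g2^\ell$ digit neurons $(r,i,z)$, and with $m$ forecast neurons $(r,b)$. A bank has at most $3J$ neurons. Add $3JR$ constant neurons and the response neuron.

For $q\in A(r,\mathrm{row}(q))$, let $[r,q]$ be the configuration whose active neurons are:

* the index neuron $(r,j)$, where $j$ is the position of $q$ in this list;
* for each $i$, the digit neuron $(r,i,z)$, where $z$ is the $i$th digit of $\mathrm{row}(q)$;
* the forecast neurons $(r,b)$ with $\delta(q,b)\in F$;
* all constant neurons, and the response neuron if $q\in F$.

The network starts in $[0,q_0]$. On the symbol $a$, it is to move from $[r,q]$ to $[\mathrm{row}(q),\delta(q,a)]$.

Let $v$ be a neuron in bank $r'$. Let $X$ be the set of states $q$ in row $r'$ for which $v$ is active in $[r',\delta(q,a)]$. On the symbol $a$, give $v$ the following inputs:

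* sign $+1$ from every digit neuron $(r,i,z)$, in any bank, such that $z$ is the $i$th digit of $r'$;
* sign $+1$ from every index neuron $(r,j)$ such that the $j$th entry of $A(r,r')$ exists and lies in $X$;
* sign $-1$ from $g$ constant neurons.

In the configuration $[r,q]$, the input sum reaches 1 exactly when all $g$ active digit neurons and the active index neuron contribute. The first condition says that $\mathrm{row}(q)=r'$. Given this, the second says that $q\in X$. Thus $v$ behaves as required. The response neuron receives sign $+1$ from all forecast neurons $(r,a)$. The skeleton is therefore correct, and Lemma 5.2.1 applies.

There are at most $6JR+1$ neurons. On a given symbol, an index neuron feeds at most $1+g+m$ neurons in each of the $R$ banks. A digit neuron feeds $R/2^\ell$ banks, and hence at most $3JR/2^\ell=66mgR$ neurons. A forecast neuron feeds at most one neuron. With cyclic assignment, a constant neuron feeds at most $g+1$. □

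5.7. WORST CASE ANALYSIS. We now bound from below the resources of every programmed network. We use the following standard estimate. For $1\le u\le Z$, the number of vectors in $\{-1,0,1\}^Z$ with at most $u$ nonzero entries is at most

$$2^u\sum_{i\le u}\binom Zi\le(2eZ/u)^u\le(6Z/u)^u.\tag{6}$$

THEOREM 5.7.1. *There are constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\ge2$, $2\le N\le n/4$, and $1\le w\le N^2$. Suppose that every DFA with $n$ states and $m$ symbols is implemented by a programmed network with at most $N$ neurons and at most $mw$ nonzero weights. Then*

$$w\log\frac{6N^2}w\ \ge\ c\,n(m+\log n).\tag{7}$$

*The weight strength and the initial state may depend on the DFA.*

PROOF. Denote the left side of (7) by $\psi$. Pad all networks to exactly $N$ neurons with isolated neurons; they still implement the same DFAs. We use two families of automata.

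*First family.* This part is a counting argument of the kind used by Alon et al. [1991]. Let $j=\lfloor\log n\rfloor-2$, and let $W$ be the set of strings of length $j$ over two fixed symbols. For each function $f:W\times\Sigma\to W$, consider the language

$$\{\,u\,a\,f(u,a):u\in W,\ a\in\Sigma\,\}.$$

A DFA can first remember the prefix of $u$ that it has read, and then the suffix of $f(u,a)$ that it still expects. With a rejecting sink, this takes $2(2^{j+1}-1)+1<n$ states. There are $2^{jm2^j}\ge2^{jmn/8}$ such languages, and any two differ on a string of length $T=2j+1$.

By Lemma 5.2.2 and Definition 4.1.2, the function $f$ is determined by the signs, the initial state, and the interval containing $H$. By (6), there are at most $2^{m\psi}$ choices of signs. Since $N+T\log N=O(n)$, we obtain $m\psi+O(n)\ge jmn/8$. For large $n$, this gives

$$\psi\ge\frac{n\log n}{16}.\tag{8}$$

*Second family.* Call $\mu=\lfloor m/2\rfloor$ of the symbols *test symbols*, and call the others *counting symbols*. Let $f(i,b)\in\{0,1\}$ be an arbitrary table, indexed by $0\le i\le n-3$ and by the test symbols $b$. The associated DFA has states $0,\dots,n-3$, an accepting sink, and a rejecting sink. It starts at 0. Every counting symbol takes $i$ to $i+1$ modulo $n-2$. A test symbol $b$ takes $i$ to the accepting sink if $f(i,b)=1$, and to the rejecting sink otherwise. Thus, for *every* counting symbol $a$ and every $i\le n-3$,

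$$a^ib\text{ is accepted}\quad\Longleftrightarrow\quad f(i,b)=1.$$

There are at least $m/2$ counting symbols. In a network for this DFA, some counting symbol $a$ therefore has at most $2w$ nonzero weights. Record:

* the sign matrix of this symbol $a$;
* the signs $\sigma_{0jb}$ entering the response neuron, for all $j$ and all test symbols $b$;
* the initial state;
* the interval of Lemma 5.2.2 that contains $H$, for $T=n$.

The response to $a^ib$ involves no other signs. The first $i$ steps use only the matrix of $a$, and only $S_0$ is read after the last step. By Lemma 5.2.2, applied with all unrecorded signs set to zero, the record determines the entire table $f$.

By (6) with $u=\min\{2w,N^2\}$, there are at most $2^{2\psi}$ choices for the matrix. Consequently,

$$(n-2)\mu\le2\psi+\mu N\log3+O(n\log n).$$

We have $N\log3\le0.4n$ and $\mu\ge m/3$. For $n\ge20$, it follows that

$$mn/6\le2\psi+O(n\log n).$$

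By (8), the right side is $O(\psi)$. Hence $\psi=\Omega(mn)$, which together with (8) proves (7). □

5.8. NETWORK SIZE. We can now state the main result. Put

$$B=n(m+\log n),\qquad\lambda=\log\Big(2+\frac B{d^2}\Big),\qquad B'=B+\frac{n\log^2n}\lambda.$$

THEOREM 5.8.1. *There are absolute constants $c_1,C>0$ such that, for all $n,m\ge2$ and $d\ge3$,*

$$c_1\min\left\{n,\ \sqrt B+\frac B{d\lambda}\right\}\ \le\ \nu(n,m,d)\ \le\ C\min\left\{n,\ \sqrt{B'}+\frac{B'}{d\lambda}\right\}.\tag{9}$$

*Moreover,*

$$\nu(n,m,d)=\Theta\left(\min\left\{n,\ \sqrt B+\frac B{d\lambda}\right\}\right)\tag{10}$$

*under each of the following conditions:*

(a) *$m\ge\log^2n$;*

(b) *$d\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, with constants depending on $\varepsilon$;*

(c) *$m$ is fixed, with constants depending on $m$.*

*The networks that attain the upper bounds have weights in $\{-H,0,+H\}$ and biases $-H/2$. With $N$ neurons, they are stable and classify strings of every length correctly for each $H\ge4\ln(4N)$.*

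PROOF. Note that $\lambda\ge1$.

*Lower bound.* Let $N=\nu(n,m,d)$. We may assume that $n\ge n_0$ and $N\le n/4$. Apply Theorem 5.7.1 with $w=\min\{dN,N^2\}$. The left side of (7) increases with $w$ on $(0,N^2]$. Hence $N^2\log6\ge cB$, and $N=\Omega(\sqrt B)$.

It remains to show that $N=\Omega(B/(d\lambda))$. If $d\ge N$, then $B/(d\lambda)\le B/N=O(N)$. If $N\ge B/d$, the claim is immediate. Otherwise $w=dN$, and (7) gives

$$cB\le dN\log(6N/d)\le dN\log(6B/d^2)\le4dN\lambda.$$

*Upper bound.* For a large absolute constant $C_1$, put

$$K=\left\lceil C_1\left(\sqrt{B'}+\frac{B'}{d\lambda}\right)\right\rceil,\qquad\ell=\lceil\lambda/2\rceil.$$

If $K>n$, use (2). Otherwise $B\le n^2$, and so $\lambda\le2\log n$. By Lemma 5.3.1, pass to a balanced DFA with $2n$ states. For this DFA,

$$s=\frac{2n}K,\qquad\kappa\le1+\frac{2\log(2n)}\lambda\le\frac{6\log n}\lambda,\qquad2n(m+\kappa^2)\le72B'.$$

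Furthermore,

$$K^2\ge C_1^2B'\left(1+\frac B{d^2\lambda^2}\right)\ge C_1^2B'\,\frac{2^\lambda}{2\lambda^2}.$$

Since $2^\ell\le2\cdot2^{\lambda/2}$ and $2^{\lambda/2}/\lambda^2$ is bounded away from zero, condition (4) holds for the balanced DFA if $C_1$ is large enough. Theorem 5.5.1 gives a network with at most $7K$ neurons. On each symbol, the number of outgoing weights of a neuron is

$$O\left(\frac nK\Big(\frac m\lambda+\frac{\log^2n}{\lambda^2}\Big)\right)=O\left(\frac{B'}{K\lambda}\right)=O(d/C_1).$$

The implied constants do not depend on $C_1$. For large enough $C_1$, this number is at most $d$, and the fan-out is at most $dm$. This proves (9).

*Conditions* (a) *and* (b). If $m\ge\log^2n$, then $B'\le2B$. If $d\le n^{1/2-\varepsilon}$, then $\lambda\ge2\varepsilon\log n$, and $B'\le(1+1/(2\varepsilon))B$. In both cases, (10) follows from (9).

*Condition* (c). Constants may now depend on $m$. We may take $n$ to be large, and we have $B=\Theta(n\log n)$. Condition (b) covers $d\le n^{2/5}$. For $d\ge\sqrt B$, the claimed order is $\sqrt B$, and $\nu$ does not increase with $d$. It therefore suffices to treat $n^{2/5}\le d\le\sqrt B$. In this range, $2^\lambda\le3B/d^2$.

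Let $\eta>0$ be a small constant, and let $R=2^\beta$ be the largest power of two not exceeding $\eta d\lambda/\log n$. For large $n$, we have $n^{1/3}\le R\le n$. Let $\ell$ be the least positive integer with

$$R^2\lceil\beta/\ell\rceil2^\ell\ge n,$$

and put $g=\lceil\beta/\ell\rceil$. Since $R^3\ge n$, we have $\ell\le\beta$, and Theorem 5.6.1 applies. From $g\le\log n$, we obtain

$$2^\ell\ge\frac n{R^2\log n}\ge\frac{n\log n}{(\eta d\lambda)^2}=\Omega\left(\frac{2^\lambda}{\eta^2\lambda^2}\right),$$

with an implied constant independent of $\eta$. For small enough $\eta$, it follows that $\ell\ge1+\lambda/2$. In particular, $\ell\ge2$ and $g\le2\beta/\ell\le4(\log n)/\lambda$.

Thus $Rg\le4\eta d$, and the fan-out is at most $dm$ if $\eta$ is small enough. The minimality of $\ell$ gives

$$R^2g2^\ell\le2R^2\lceil\beta/(\ell-1)\rceil2^{\ell-1}<2n.$$

The number of neurons is therefore $O(Rg2^\ell)=O(n/R)=O(B/(d\lambda))$.

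All networks used, including that of (2), have correct skeletons. The final assertion follows from Lemma 5.2.1. □

The first corollary answers the question of Omlin and Giles about limited fan-out.

COROLLARY 5.8.2. *For fixed $\varepsilon>0$, all $m\ge2$, and $3\le d\le n^{1/2-\varepsilon}$,*

$$\nu(n,m,d)=\Theta\left(\min\left\{n,\ \frac nd\Big(1+\frac m{\log n}\Big)\right\}\right).$$

*In particular, fan-out $O(m)$ requires $\Omega(n)$ neurons.*

PROOF. If $m\le n$, then $\lambda=\Theta(\log n)$ and $\sqrt B=O(B/(d\lambda))$, so the claim follows from (10). If $m>n$, both the displayed expression and (10) have order $n$. □

COROLLARY 5.8.3. *Without a fan-out limit, the optimal number of neurons is $\Theta(\min\{n,\sqrt{mn}\})$ for $m\ge\log^2n$, and $\Theta(\sqrt{n\log n})$ for fixed $m$. For every $m\le\log^2n$, it is $\Omega(\sqrt{n(m+\log n)})$ and $O(\sqrt n\log n)$.*

PROOF. By (2), the fan-out limit has no effect on $\nu$ once $d\ge n+1$. Let $d\to\infty$ in Theorem 5.8.1. □

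The last corollary describes when neurons can be saved without exceeding the original order of $mn$ weights.

COROLLARY 5.8.4. *Let $m=m(n)\ge2$, and let $n$ be sufficiently large.*

(1) *If $m=O(\log n)$ and $0<\varepsilon<1/2$ is fixed, then every DFA has a stable implementation with $O(n^{1/2+\varepsilon})$ neurons and $O(mn)$ nonzero weights.*

(2) *For each constant $A\ge1$, there is a $\gamma>0$ such that some DFA needs at least $n^{1/2+\gamma}$ neurons in every implementation with at most $Amn$ nonzero weights.*

(3) *If $m/\log n\to\infty$ and $A\ge1$ is constant, then some DFA needs more than $n/4$ neurons in every implementation with at most $Amn$ nonzero weights.*

PROOF. For part (1), take $d=n^{1/2-\varepsilon}$ in Corollary 5.8.2. The network has $N=O(n/d)$ neurons and at most $dmN=O(mn)$ nonzero weights.

For the other parts, suppose that $N\le n/4$ neurons and $Amn$ weights suffice for all DFAs. Apply Theorem 5.7.1 with $w=\min\{An,N^2\}$. As before, $N^2=\Omega(n\log n)$, so $w=An$. Inequality (7) becomes

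$$A\log\frac{6N^2}{An}\ge c\,(m+\log n).$$

This gives $N^2\ge(A/6)\,n^{1+c/A}$, which proves part (2). The left side is $O(\log n)$, so the inequality is impossible under the hypothesis of part (3). □

5.9. COMPARISON WITH OTHER METHODS. Table I places these results beside earlier ones. The first three rows describe first-order networks. They have fewer weights available for a given number of neurons, and in two cases they use more stages per symbol, so their sizes are not directly comparable with ours. The rows for Omlin and Giles and for this paper refer to the same model.

**Table I. Sizes of DFA Encodings**

| method | neuron type | weight values | stages per symbol | conditions | neurons |
|---|---|---|---|---|---|
| Minsky [1967] | hard, first-order | bounded | one | none | $O(mn)$ |
| Indyk [1995] | hard, first-order | polynomial | several | $m=2$ | $\Theta(\sqrt n)$ |
| Horne and Hush [1996] | hard, first-order | $\pm1$ | several | none | $O(\sqrt{mn\log n})$ |
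| Omlin and Giles [1996] | sigmoid, second-order | $0,\pm H$ | one | fan-out $3m$ | $n+1$ |
| Corollary 5.8.2 | sigmoid, second-order | $0,\pm H$ | one | fan-out $dm$, $d\le n^{1/2-\varepsilon}$ | $\Theta(\min\{n,\frac nd(1+\frac m{\log n})\})$ |
| Theorem 5.8.1(c) | sigmoid, second-order | $0,\pm H$ | one | fan-out $dm$, $m$ fixed | $\Theta(\sqrt{n\log n}+\frac{n\log n}{d\lambda})$ |
| Corollary 5.8.3 | sigmoid, second-order | $0,\pm H$ | one | $m\ge\log^2n$ | $\Theta(\min\{n,\sqrt{mn}\})$ |

Our constants are large and have not been optimized, so the savings are asymptotic.

5.10. OPEN PROBLEMS. We have not determined the exact order when $m$ is unbounded but $o(\log^2n)$ and, at the same time, $d\ge n^{1/2-o(1)}$. Since $B'\le(1+\log n)B$, the gap there is at most a factor $O(\log n)$. Without a fan-out limit, it is at most $O(\sqrt{\log n})$.

Our lower bound is proved for the weight alphabet $\{-H,0,+H\}$. The corresponding trade-off for sigmoidal networks with arbitrary real weights remains open. Also, the term $mn$ in (7) relies on reading the response immediately after the last symbol. It would be interesting to determine how the optimal size depends on $m$ when one further step is allowed for an end-of-string symbol.

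## 6. *Conclusion*

We have shown that the encoding of Omlin and Giles has the optimal order of size at its fan-out, and we have extended it to a family of stable encodings that exchange neurons for fan-out. The architecture, the weight alphabet, and the rate of one update per symbol remain unchanged. Outside the window described in Section 5.10, the number of neurons is optimal up to a constant factor.

The trade-off is governed by $n(m+\log n)$, the number of bits that the weight matrix of a symbol must be able to hold. Of these, $n\log n$ describe the transitions on that symbol, and $mn$ prepare the response to the next one. For alphabets of at most logarithmic size, the number of neurons can be reduced to $O(n^{1/2+\varepsilon})$ while keeping $O(mn)$ weights. For larger alphabets, a sublinear number of neurons requires asymptotically more weights.
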